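# Rough limits of Betti paths and their signature features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the signature features of Betti and Euler paths for $n$ independent points drawn from a bounded density on $\mathbb R^d$. The Vietoris–Rips filtration is observed up to scale $Tn^{-1/d}$, where $T$ may lie beyond the percolation threshold. We prove an Efron–Stein inequality for rough path norms. From it we deduce that each truncated signature of the centred, normalised path converges, with all moments, to that of a Gaussian process. This holds for any finite list of Betti numbers and the Euler characteristic when $d\le2$. In every dimension it holds for the path $(\beta_0,\beta_k,\chi)$, for any $k$ and all but countably many $T$. For arbitrary degrees and dimension, and bounded densities without plateaus, we prove convergence in the $p$-variation rough path topology for every $p>2$, up to a deterministic area correction.

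## 1. Introduction

Persistent homology describes a point cloud through the topological events that occur as a scale parameter grows. Chevyrev, Nanda and Oberhauser [5] proposed to record these events as a path and to use the signature of that path as a feature. Their strongest benchmark results came from the Betti path, although the Betti and Euler embeddings are both unstable. They also suggested that this viewpoint would open barcodes to stochastic analysis.

For an unstable feature, the natural substitute for a stability theorem is a description of its sampling law. We provide one. Let $F^n(t)$ be a vector of Betti numbers and Euler characteristics of the Vietoris–Rips complex at scale $tn^{-1/d}$, built on $n$ independent points with bounded density $f$. Put

$$X^n=n^{-1/2}\,(F^n-\mathbb EF^n)\qquad\text{on }[0,T].$$

The features of [5] are polynomials in $\sqrt n$ whose coefficients are iterated integrals of $X^n$ and of the normalised mean path. The limit of $X^n$ is too irregular for Young integration (Remark 6.4), so even a functional central limit theorem would not determine the limit of its signature.

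### Rough Betti paths

We prove three results, none of which requires $T$ to be subcritical.

**Bounds.** For a path that depends on independent random variables, the rough path norm of its fluctuation is controlled by the total variation of the changes caused by resampling one variable at a time (Theorem 2). Hence $X^n$ is bounded as a rough path, uniformly in $n$, in all degrees and dimensions.

**Signatures.** Suppose that $d\le2$, or that the path is $(\beta_0,\beta_k,\chi)$ and $T$ avoids a countable set. Then each truncated signature of $X^n$ converges in law, with all moments, to the signature of an explicit Gaussian process (Theorem 4). No area anomaly appears. This covers $(\beta_0,\beta_1)$ for every bounded density in every dimension.

**Invariance principle.** Suppose that $d\le 2$, or that $f$ has *no plateau*, meaning that $\{f=c\}$ is Lebesgue null for each $c>0$. Gaussian mixtures are an example. Then, for any finite list of degrees, $X^n$ converges as a $p$-variation rough path for every $p>2$, after a deterministic area correction (Theorem 5). The correction tends to zero in the cases of Theorem 4.

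### Method

The effect of one extra point on a cycle rank is monotone in the scale, so it has small total variation. This gives the bounds.

The obstacle to convergence is that this effect may depend on distant points. We show that such dependence persists at no more than countably many intensities. We cannot exclude these intensities when $d\ge3$, and mean-field random complexes do have discontinuous transitions [15]. However, if only one coordinate is affected, then any uncontrolled excursion of the path runs along a line. Such an excursion is tree-like, and the signature ignores it. Theorem 4 therefore needs no tightness of the paths in the uniform topology.

### Related work

Central limit theorems at fixed scales are known for Betti and persistent Betti numbers [9, 12, 22, 24, 25]. Process-level results include [19], the planar theorem for features of bounded size in [2], the cylindrical setting of [11], and functional limit theorems for the Euler characteristic [13, 23]. Signatures in topological data analysis were developed further in [7]. To our knowledge, none of this work treats the Lévy area of Betti fluctuations.

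Rough path limits and moment inequalities are known for random walks and martingales [3, 4, 6], and dependence can produce an area anomaly [16]. A Betti path has no evident martingale or Markov structure in the scale parameter. We use instead the inequality of Ivanisvili, van Handel and Volberg [10]. The first level of Theorem 2 combines it with a random series estimate of the kind proved by Pisier and Xu [21]. Other borrowed ideas are credited where they occur.

## 2. Background

We write $\lesssim$ for inequality up to a constant that depends on fixed parameters, but never on $n$ or on a partition.

### 2.1. Betti numbers and cycle ranks

For a finite configuration $\zeta$, let $K_t(\zeta)$ be the clique complex of the graph joining points at distance at most $t$. Fix a field. Let $c_k(t;\zeta)$ be the number of $k$-simplices and $z_k(t;\zeta)$ the dimension of the space of $k$-cycles. Then

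$$\beta_k=z_k+z_{k+1}-c_{k+1},\qquad \chi=\sum_k(-1)^kc_k .$$

**Definition 2.1.** A *statistic* is a sum $F=\sum_k(a_kc_k+b_kz_k)$ with bounded real coefficients. Its *majorant* is $G=\sum_kc_k+\sum_{k:\,b_k\ne0}z_k$. Its *add-one cost* is $D_xF(t;\zeta)=F(t;\zeta\cup\{x\})-F(t;\zeta)$.

**Lemma 2.2.** *The costs $D_xc_k$ and $D_xz_k$ are nondecreasing in $t$ and in $\zeta$. If $N$ points of $\zeta$ lie within distance $T$ of $x$, then on $[0,T]$*

$$|\mathrm dD_xF|\lesssim \mathrm dD_xG,\qquad 0\le D_xG\le 2^{N+1}.$$

*Proof.* Call the map that deletes from a chain all simplices not containing $x$ the *star projection* at $x$. On the cycles of $K_t(\zeta\cup\{x\})$, its kernel is the cycle space of $K_t(\zeta)$. So $D_xz_k$ is the dimension of its image. This dimension grows with the complex and is at most $D_xc_k$. Finally, at most $2^N$ simplices contain $x$. ∎

### 2.2. Paths, areas and signatures

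Paths are càdlàg maps $[0,T]\to\mathbb R^m$, of bounded variation unless they arise as limits. Write $x_{s,t}=x_t-x_s$. For a two-parameter function $H$, let

$$\|H\|_p=\sup\Big(\sum_i|H_{t_i,t_{i+1}}|^p\Big)^{1/p},$$

the supremum running over partitions. For a path, $\|x\|_p$ refers to its increments. The notation $\|\cdot\|_{p;I}$ restricts to an interval $I$.

With $v\wedge w=v\otimes w-w\otimes v$, define

$$[x,y]_{s,t}=\iint_{(s,t]^2}\operatorname{sgn}(\tau-\sigma)\,\mathrm dx_\sigma\wedge\mathrm dy_\tau=\int_{(s,t]}(x_{\tau-}+x_\tau-x_s-x_t)\wedge \mathrm dy_\tau . \tag{2.1}$$

This bilinear form is symmetric. The *area* of $x$ is $A(x)=\frac14[x,x]$, and its *rough path norm* is

$$\mathcal N_p(x)=\|x\|_p+\|A(x)\|_{p/2}^{1/2}.$$

If $x$ has finitely many jumps, its signature $S(x)=(S_j(x))_{j\ge0}$ is defined by crossing each jump along a straight segment. Chen's identity $S_{s,t}=S_{s,u}\otimes S_{u,t}$ holds, and $S_2(x)_{s,t}=\frac12x_{s,t}^{\otimes2}+A_{s,t}(x)$. For a step path of Betti numbers, $S$ is exactly the Betti feature of [5] without time augmentation.

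For a partition $\pi$, we write $|\pi|$ for its mesh and $x^\pi$ for the polygon interpolating $x$ at its points. We write $I\in\pi$ for its intervals, and $\operatorname{osc}_Ix$ for the oscillation of $x$ on the closure of $I$. Measures are evaluated on half-open intervals $(s,t]$.

### 2.3. A vector-valued Poincaré inequality

For $\theta>0$, take independent signs of mean $e^{-\theta}$ and standardise them to have mean zero and variance one. Call the results $\delta_j(\theta)$. For $2\le r<\infty$ we have $\|\delta_j(\theta)\|_{L^r}\le2(1-e^{-2\theta})^{1/r-1/2}$, so

$$\int_0^\infty\|\delta_1(\theta)\|_{L^r}\,\frac{\mathrm d\theta}{\sqrt{e^{2\theta}-1}}<\infty. \tag{2.2}$$

**Theorem 1** ([10, Theorem 1.4]). *Let $\varphi$ map $\{-1,1\}^n$ to a normed space. Let $\varepsilon$ be uniform and independent of the $\delta_j$, and let $\varepsilon^{(j)}$ be $\varepsilon$ with its $j$-th sign flipped. For $1\le q<\infty$,*

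$$\|\varphi(\varepsilon)-\mathbb E\varphi\|_{L^q}\le\frac12\int_0^\infty\Big\|\sum_j\delta_j(\theta)\big(\varphi(\varepsilon)-\varphi(\varepsilon^{(j)})\big)\Big\|_{L^q}\frac{\mathrm d\theta}{\sqrt{e^{2\theta}-1}}.$$

Now let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates, and let $\xi'$ be an independent copy. Let $\xi^{(j)}$ be $\xi$ with $\xi_j$ replaced by $\xi'_j$. For an integrable vector-valued $H$,

$$\|H(\xi)-\mathbb EH\|_{L^q}\le\int_0^\infty\Big\|\sum_j\delta_j(\theta)\big(H(\xi)-H(\xi^{(j)})\big)\Big\|_{L^q}\frac{\mathrm d\theta}{\sqrt{e^{2\theta}-1}}. \tag{2.3}$$

Indeed, let $\xi^\varepsilon$ choose $\xi_j$ or $\xi_j'$ according to $\varepsilon_j$. The pair $(\xi^\varepsilon,\xi^{-\varepsilon})$ has the law of $(\xi,\xi')$. So the left side is at most

$$\|H(\xi^\varepsilon)-H(\xi^{-\varepsilon})\|_{L^q}\le2\|H(\xi^\varepsilon)-\mathbb E_\varepsilon H(\xi^\varepsilon)\|_{L^q}.$$

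Apply Theorem 1 given $(\xi,\xi')$, and then Minkowski's inequality. We use (2.3) for variation norms by restricting to finitely many times and passing to the monotone limit.

## 3. From samples to rough paths

We first treat sums of deterministic paths with independent coefficients.

**Lemma 3.1.** *Let $2<p<p'$ and $0<1/r<1/p-1/p'$. Let $x,h_1,\dots,h_n$ be deterministic paths, and put $v^2=\sum_j\|h_j\|_1^2$. Let $W=\sum_j\delta_jh_j$, where the $\delta_j$ are independent, centred, and of $L^r$ norm at most one. Then*

$$\big\|\,\|W\|_{p'}\big\|_{L^r}\lesssim v,\qquad \big\|\,\|[x,W]\|_{p'/2}\big\|_{L^r}\lesssim v\,\|x\|_p .$$

*Proof.* Normalise so that $v=1$ and $\|x\|_p\le1$, and put $v_j=\|h_j\|_1$. By polar decomposition, $\mathrm dh_j$ is an average of vector point masses of norm $v_j$. Both $W$ and $[x,W]$ are linear in $(h_j)$. By Jensen's inequality we may therefore assume that $h_j$ has a single jump, of norm $v_j$, at a time $\tau_j$, and is otherwise constant.

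Order the indices so that $\tau_1\le\dots\le\tau_n$. Let $w_j$ be the jump of $\delta_jh_j$, and put $y_j=\frac12(x_{\tau_j-}+x_{\tau_j})$. Let $\omega_j\le1$ be the $p$-th power of the $p$-variation of $(y_1,\dots,y_j)$.

Build a continuous path $(\hat y,\hat W)$ on $[0,2]$ starting at $(y_1,0)$. For each $j$ in turn, move $\hat W$ linearly by $w_j$ during time $v_j^2$. Then, if $j<n$, move $\hat y$ linearly to $y_{j+1}$ during time $\omega_{j+1}-\omega_j$. Stay constant afterwards. This gives $|\hat y_{s,t}|\le3(t-s)^{1/p}$.

Put $\Pi_{s,t}=\int_s^t\hat y_{s,u}\wedge\mathrm d\hat W_u$. Both $\hat W_{s,t}$ and $\Pi_{s,t}$ are sums of independent centred terms. The Marcinkiewicz–Zygmund inequality gives

$$\|\hat W_{s,t}\|_{L^r}\lesssim(t-s)^{1/2},\qquad\|\Pi_{s,t}\|_{L^r}\lesssim(t-s)^{1/2+1/p}.$$

Taking maxima over the dyadic intervals $J$ of length $2^{-k}$, we see that

$$M=\sum_{k\ge0}\Big(2^{k/p'}\max_J|\hat W_J|+2^{2k/p'}\max_J|\Pi_J|\Big)$$

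has bounded $L^r$ norm. Split $[s,t]$ into dyadic intervals, at most two of each length, and use $\Pi_{s,t}=\Pi_{s,u}+\Pi_{u,t}+\hat y_{s,u}\wedge\hat W_{u,t}$. This yields

$$|\hat W_{s,t}|\lesssim M(t-s)^{1/p'},\qquad|\Pi_{s,t}|\lesssim M(t-s)^{2/p'}.$$

Return to an interval $(s,t]$ of the original time, and suppose that it contains exactly $\tau_i,\dots,\tau_l$. Let $J$ run from the start of the move $w_i$ to the end of the move $w_l$. By (2.1),

$$W_{s,t}=\hat W_J,\qquad[x,W]_{s,t}=2\Pi_J+(2y_i-x_s-x_t)\wedge\hat W_J .$$

Disjoint intervals give non-overlapping intervals $J$, and $|2y_i-x_s-x_t|\le2\|x\|_{p;[s,t]}$. Summing over a partition and using Cauchy–Schwarz bounds both variation norms by a multiple of $M$. ∎

**Theorem 2** (Efron–Stein inequality for rough paths). *Let $F(\xi)$ be a path in $\mathbb R^m$ depending on independent variables $\xi_1,\dots,\xi_n$, with $\mathbb E(|F_0|+\|F\|_1)^2<\infty$. Put*

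$$V=\Big(\sum_j\|F(\xi)-F(\xi^{(j)})\|_1^2\Big)^{1/2}.$$

*For all $p>2$ and $2\le q<\infty$,*

$$\|\mathcal N_p(F-\mathbb EF)\|_{L^q}\le C_{m,p,q}\,\|V\|_{L^q}.$$

*Proof.* Write $X=F-\mathbb EF$, $h_j=F(\xi)-F(\xi^{(j)})$ and $W=\sum_j\delta_j(\theta)h_j$. Apply (2.3) to $F$. Then apply Lemma 3.1 given $(\xi,\xi')$, with $r\ge q$ large, and integrate using (2.2). For every $p_0>2$ we obtain

$$\big\|\,\|X\|_{p_0}\big\|_{L^q}\lesssim\|V\|_{L^q}.$$

Fix $p_0\in(2,p)$, and apply (2.3) to $A(X)$ with exponent $q/2$. The sum on its right side is

$$\sum_j\delta_j\big(A(X)-A(X-h_j)\big)=\tfrac12[X,W]-\tfrac14\sum_j\delta_j[h_j,h_j].$$

Given $(\xi,\xi')$, the path $X$ is deterministic, so Lemma 3.1 applies to the first term. The second term has $1$-variation at most $\sum_j|\delta_j|\,\|h_j\|_1^2$. Hence

$$\big\|\,\|A(X)-\mathbb EA(X)\|_{p/2}\big\|_{L^{q/2}}\lesssim\big\|V\|X\|_{p_0}+V^2\big\|_{L^{q/2}}\lesssim\|V\|_{L^q}^2 .$$

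It remains to bound the mean. The paths $d_j=\mathbb E[h_j\mid\xi_1,\dots,\xi_j]$ are martingale differences with sum $X$. Therefore $\mathbb EA(X)=\sum_j\mathbb EA(d_j)$, and

$$\|\mathbb EA(X)\|_{1}\le\sum_j\mathbb E\|d_j\|_1^2\le\mathbb EV^2 .\qquad∎$$

**Corollary 3.2.** *Draw $n$ independent points from a law $P$ on a separable metric space, and suppose that $nP(B)\le\Lambda$ for every closed ball $B$ of radius $T$. Let $F$ be a vector of statistics of the sample, and put $X=n^{-1/2}(F-\mathbb EF)$. For $p>2$, every moment of $\mathcal N_p(X)$ and of $\mathcal N_p(X^\pi)$ is bounded by a constant independent of $n$, $P$, $\pi$ and the space.*

*Proof.* Resampling a point changes $F$ by a difference of two add-one costs. In Lemma 2.2 we have $\mathbb E2^{qN}\le\exp(\Lambda2^q)$, so $\|V\|_{L^q}\lesssim\sqrt n$. Polygonal interpolation is linear and does not increase total variation. ∎

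## 4. From rough paths to tensors

The next lemma compares a signature with that of a polygon. It asks for small areas on the intervals of the partition, but it allows large oscillations there. The proof adapts that of Lyons' extension theorem [17].

**Lemma 4.1.** *Let $2<p<3$ and $0<c<(3-p)/2$. Let $x$ have finitely many jumps, and suppose that $\mathcal N_p(x)\le L$ and $\mathcal N_p(x^\pi)\le L$. Put*

$$\epsilon=\max_{I\in\pi}\sup_{s,t\in \bar I}|A_{s,t}(x)|+\max_{t\in\pi}\Big|\sum_{I\subset[0,t]}A_I(x)\Big| .$$

*Then $|S_j(x)-S_j(x^\pi)|\lesssim\epsilon^cL^{j-2c}$ for each $j\ge2$.*

*Proof.* Let $\omega(s,t)$ be the sum of $\|y\|_{p;[s,t]}^p+\|A(y)\|_{p/2;[s,t]}^{p/2}$ over $y\in\{x,x^\pi\}$. This function is superadditive.

We use Young's point-removal estimate. If $|\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}|\le K\omega(s,t)^\gamma$ for $s<u<t$ in a partition, with $\gamma>1$, then

$$\Big|\Xi_{s,t}-\sum_{J\subset[s,t]}\Xi_J\Big|\le C_\gamma K\omega(s,t)^\gamma, \tag{4.1}$$

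where $J$ runs over the intervals of that partition. To prove it, note that among $l$ interior points there is one whose two adjacent intervals together have $\omega$-size at most $2\omega(s,t)/l$. Remove that point and repeat.

Put $R_{s,t}=S(x)_{s,t}-\exp(x_{s,t})$. Its first level is zero and its second level is $A_{s,t}$. With $v=x_{s,u}$ and $w=x_{u,t}$, Chen's identity gives

$$R_{s,t}-R_{s,u}-R_{u,t}=(e^ve^w-e^{v+w})+R_{s,u}(S_{u,t}-1)+(e^v-1)R_{u,t}.$$

Level $j$ of the first bracket is $O(|v\wedge w|(|v|+|w|)^{j-2})$, and $\frac12v\wedge w=A_{s,t}-A_{s,u}-A_{u,t}$. Moreover, the sums of $R$ over partitions tend to zero with the mesh, because $x$ has bounded variation and its jumps are crossed along segments.

Induction on $j$, using (4.1), now gives $|R^j|\lesssim\omega^{j/p}$. Hence $|S_j(x)|\lesssim\omega^{j/p}$, and the same holds for $x^\pi$. Inside an interval of $\pi$ we have the better starting bound

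$$|A|\le\min(\epsilon,\omega^{2/p})\le\epsilon^c\omega^{(2-2c)/p}.$$

Since $(3-2c)/p>1$, the same induction gives $|R^j|\lesssim\epsilon^c\omega^{(j-2c)/p}$ there.

For points $s<t$ of $\pi$, put $E_{s,t}=S(x)_{s,t}-S(x^\pi)_{s,t}$. Its first level is zero. Its second level is $\sum_{I\subset[s,t]}A_I(x)$, of norm at most $2\min(\epsilon,\omega^{2/p})$. Also $E_I=R_I$ for $I\in\pi$, and

$$E_{s,t}-E_{s,u}-E_{u,t}=E_{s,u}\big(S(x)_{u,t}-1\big)+\big(S(x^\pi)_{s,u}-1\big)E_{u,t}.$$

One more induction with (4.1) gives $|E^j|\lesssim\epsilon^c\omega^{(j-2c)/p}$. Finally, $\omega(0,T)\lesssim L^p$. ∎

## 5. From global to local topology

Let $\eta=\eta_\lambda$ be a Poisson process of intensity $\lambda>0$ on $\mathbb R^d$, and let $Q_R=[-R,R]^d$. We use the Mecke formula, the Margulis–Russo formula, the Poincaré inequality and the Fock space representation as in [14].

### 5.1. Exceptional intensities

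The *free* add-one cost is $g^-_{k,R}(t;\eta)=D_0z_k(t;\eta\cap Q_R)$. To define the *wired* cost, take the $k$-chains of $K_t(\eta\cup\{0\})$ whose boundary involves no simplex contained in $Q_R$. Let $g^+_{k,R}(t;\eta)$ be the dimension of their image under the star projection at $0$.

Deleting the simplices that leave $Q_{R+t}$ affects neither the boundary condition nor the projection. So $g^+_{k,R}$ depends only on the points in $Q_{R+t}$, and

$$g^-_{k,R}(t;\eta)\le D_0z_k(t;\zeta)\le g^+_{k,R}(t;\eta)\quad\text{for all finite }\zeta\text{ equal to }\eta\text{ on }Q_{R+t}. \tag{5.1}$$

Both costs are nondecreasing in $t$ and in $\eta$. As $R\to\infty$, the free cost increases and the wired cost decreases. Their limits $g_k^\pm$ are attained at finite $R$, and they depend only on the underlying rooted graph. Put

$$\gamma_k^\pm(\lambda)=\mathbb Eg_k^\pm(1;\eta_\lambda),\qquad\mathcal E_k=\{\lambda>0:\gamma_k^+(\lambda)>\gamma_k^-(\lambda)\}.$$

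By scaling, $g_k^-(t;\eta_\lambda)=g_k^+(t;\eta_\lambda)$ almost surely whenever $\lambda t^d\notin\mathcal E_k$.

The first assertion below parallels a standard fact about random-cluster measures [8]. The planar case adapts the rounding argument of Aizenman and Wehr [1].

**Theorem 3.** *Each $\mathcal E_k$ is countable. It is empty if $d\le2$ or $k\le1$.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$ and $t=1$. For $\zeta\subset Q_{R+1}$, let $z^+(\zeta)$ be the dimension of the space of $k$-chains whose boundary involves no simplex contained in $Q_R$. Put $H=z^+-z_k$.

Then $H$ is nonnegative and at most the number of $(k-1)$-simplices not contained in $Q_R$. Thus $\mathbb E_\lambda H\le CR^{d-1}$, uniformly for bounded $\lambda$. As in Lemma 2.2, $D_xz^+$ is the dimension of a star projection. Hence $D_xH\ge0$ for all $x$, and

$$D_xH(\eta\cap Q_{R+1})\ge(g_k^+-g_k^-)(1;\eta-x)\qquad\text{for }x\in Q_R. \tag{5.2}$$

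The Margulis–Russo formula reads $\frac{\mathrm d}{\mathrm d\lambda}\mathbb E_\lambda H=\int\mathbb E_\lambda D_xH\,\mathrm dx$. It follows that the integral of $\gamma_k^+-\gamma_k^-$ over any bounded interval is $O(1/R)$, and hence zero. The two functions are nondecreasing and agree almost everywhere. They therefore agree at each continuity point of $\gamma_k^-$, which proves countability.

Let $d\le2$, and suppose that the gap at $\lambda$ is $a>0$. By (5.2) and the ergodic theorem, the event $\int D_xH\,\mathrm dx\ge a|Q_R|/2$ has probability tending to one.

Fix $K$, and let $\lambda'\in[\lambda,\lambda+K/R]$. On $Q_{R+1}$, the density of the law of $\eta_{\lambda'}$ with respect to that of $\eta_\lambda$ has second moment $\exp((\lambda'-\lambda)^2|Q_{R+1}|/\lambda)$. This stays bounded because $d\le2$. So the same event has probability tending to one at intensity $\lambda'$, uniformly in $\lambda'$. For large $R$ we obtain

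$$CR^{d-1}\ge\mathbb E_{\lambda+K/R}H\ge\frac KR\cdot\frac{a|Q_R|}4,$$

with $C$ independent of $K$. This is false for large $K$.

Finally, let $k=1$. A star projection assigns weights to the edges leaving $0$. The free limit allows exactly those weights that sum to zero on each component of the graph on $\eta$. The wired limit requires total sum zero, and sum zero on each finite component. At every intensity there is almost surely at most one infinite component [18]. So the wired conditions imply the free ones. ∎

**Definition 5.1.** For a statistic $F$, put $\mathcal E(F)=\bigcup_{k:\,b_k\neq0}\mathcal E_k$. Call $F$ *unexceptional* if this set is empty.

Thus $\beta_0$ and $\chi$ are always unexceptional, and every statistic is unexceptional when $d\le2$.

### 5.2. Settled times

Area depends on the order of nearly simultaneous events. To control it, we need locality at random times as well as at fixed ones.

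Fix a statistic $F$. Let $g_R^\pm$ be the bounds on $D_0G$ obtained by applying (5.1) to each cycle rank in its majorant. Call $t$ *settled* for $\eta$ if $g_R^-=g_R^+$ on a neighbourhood of $t$, for some $R$. Near a settled time, $D_0F$ and $D_0G$ are determined by finitely many points.

Let $U(\eta)$ be the set of unsettled times in $[0,T]$. Let $\mathcal D(\eta)$ be the set of distances between distinct points of $\eta\cup\{0\}$. Two Poisson processes of intensity $\lambda$ are *$u$-correlated* if they share a Poisson process of intensity $u\lambda$ and have independent remainders.

**Lemma 5.2.**

1. *Let $\lambda t^d\notin\mathcal E(F)$. Let $y\subset\mathbb R^d\setminus\{0\}$ be finite, with at most one pair in $y\cup\{0\}$ at distance $t$. Then $t$ is almost surely settled for $\eta\cup y$.*
2. *The cardinality of $U(\eta)$ has finite moments of all orders.*
3. *If $\eta,\eta'$ are $u$-correlated, then $U(\eta)\cap\mathcal D(\eta')=\emptyset$ almost surely.*

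*Proof.* (1) The time $0$ is always settled, so let $t>0$. By the Mecke formula and Fubini's theorem, almost surely the free and wired limits at $t$ agree on $\eta\cup y'$ for almost every $y'$ with $|y'|=|y|$. Also, almost surely no pair involving a point of $\eta$ is at distance $t$.

Consider the two graphs on $\eta\cup y\cup\{0\}$ defined by distance $\le t$ and by distance $<t$. Each is isomorphic to the graph at scale $t$ on $\eta\cup y'\cup\{0\}$, for an open set of perturbations $y'$ of $y$. To obtain these, move the tied pair, if there is one, slightly together or slightly apart.

Hence the free and wired costs agree on both graphs at some finite $R$. Only finitely many degrees matter here, since $0$ has finitely many neighbours. Within a fixed cube, the graph at any time near $t$ is one of these two graphs. So $t$ is settled.

(2) By (1), almost surely a dense set of times is settled. If the limiting cost takes the same value at two settled times, monotonicity shows that all times between them are settled. So this integer-valued cost increases across each unsettled time. Now apply the bound in Lemma 2.2 at scale $T+1$.

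(3) Apply the Mecke formula to the one or two points of $\eta'$ that realise a given distance. For almost every position of these points, part (1) applies at that distance, with $y$ consisting of those that also belong to $\eta$. ∎

### 5.3. Separation under resampling

Let $F'$ be a second statistic, with majorant $G'$ and unsettled set $U'$.

**Lemma 5.3.** *If $F$ is unexceptional and $\eta,\eta'$ are $u$-correlated with $u<1$, then $U(\eta)\cap U'(\eta')=\emptyset$ almost surely.*

*Proof.* For $w:\mathbb R^d\to[0,1]$, let $(\eta,\eta^w)$ be Poisson processes of intensity $\lambda$ that share a process of intensity $w\lambda$ and have independent remainders. For square-integrable vector-valued $\Psi,\Psi'$, put $B_w(\Psi,\Psi')=\mathbb E\langle\Psi(\eta),\Psi'(\eta^w)\rangle$. The Fock space representation gives

$$B_w(\Psi,\Psi')=\sum_{k\ge0}\frac{\lambda^k}{k!}\int\prod_{i=1}^kw(y_i)\,\big\langle\mathbb ED^k_y\Psi,\mathbb ED^k_y\Psi'\big\rangle\,\mathrm dy, \tag{5.3}$$

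where $D^k_y$ is the iterated add-one cost. The identity is immediate for Laplace functionals and extends by density.

For a dyadic partition $\pi$, let $\Psi_\pi=(|U\cap I|)_{I\in\pi}$. By Lemma 5.2(2), as $\pi$ is refined,

$$B_w(\Psi_\pi,\Psi_\pi)\downarrow e(w):=\mathbb E|U(\eta)\cap U(\eta^w)| .$$

The form $B_u$ is positive semidefinite. By Cauchy–Schwarz, applied to $\Psi_\pi$ and its analogue for $U'$, it suffices to show that $e(u)=0$.

First, $e(u1_{Q_R})=0$. To see this, condition on the second process and on the shared set $y$. This set is finite, and the distances in $y\cup\{0\}$ are distinct. The law of $\eta\setminus y$ is absolutely continuous with respect to that of $\eta_\lambda$. By Lemma 5.2(1), the finitely many unsettled times of the second process are almost surely settled for $\eta$.

Next, let $w_{R,R'}$ equal $0$ on the shell $Q_{R'}\setminus Q_R$ and $u$ elsewhere. Dominated convergence in (5.3) gives

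$$\limsup_{R'\to\infty}e(w_{R,R'})\le\inf_\pi B_{u1_{Q_R}}(\Psi_\pi,\Psi_\pi)=0 .$$

Given $K$ and $\epsilon>0$, we can therefore choose $K$ disjoint shells whose functions $w_1,\dots,w_K$ satisfy $\sum_le(w_l)\le\epsilon$. A set of fewer than $K$ points misses some shell. Hence, for all $k$ and all $y_1,\dots,y_k$,

$$u^k\le u^K+\sum_{l=1}^K\prod_{i=1}^kw_l(y_i).$$

Substituting in (5.3) and refining $\pi$ gives $e(u)\le u^K\mathbb E|U|^2+\epsilon$. Let $\epsilon\to0$ and $K\to\infty$. ∎

**Lemma 5.4.** *Let $F$ be unexceptional. Let $\eta,\eta'$ be $u$-correlated with $u<1$, or independent with arbitrary intensities. Almost surely there are $R$ and $\delta>0$ with the following property. If finite configurations $\zeta,\zeta'$ agree with $\eta,\eta'$ on $Q_R$, then there are no jump times $\sigma$ of $D_0G(\cdot\,;\zeta)$ and $\tau$ of $D_0G'(\cdot\,;\zeta')$ in $(0,T]$ with $0<|\sigma-\tau|\le\delta$.*

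*Proof.* Almost surely, a time that is unsettled for one process is settled for the other and is not one of its distances. In the correlated case this follows from Lemmas 5.2(3) and 5.3. In the independent case, condition on $\eta'$. The set $U'(\eta')\cup\mathcal D(\eta')$ is countable, and each fixed time almost surely avoids $U(\eta)\cup\mathcal D(\eta)$.

So each $t\in[0,T]$ has a neighbourhood on which, for large $R$ and all such $\zeta,\zeta'$, one of two things holds. Either one cost is constant, or both costs can jump only at $t$. Take a finite subcover, and take $\delta$ below a Lebesgue number for it. ∎

For given $R$ and $\delta$, this argument certifies the property through the free and wired bounds. The certificate depends on a bounded window only.

## 6. Limit theorems

Let $Y,Y',Y_1,Y_2,\dots$ be independent with bounded density $f$ on $\mathbb R^d$. Put $\mathcal X_l=\{n^{1/d}Y_1,\dots,n^{1/d}Y_l\}$, and abbreviate $D_{n^{1/d}Y}$ to $D_Y$. Let $F=(F^1,\dots,F^m)$ be a vector of statistics with majorants $G^i$, and define

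$$F^n=F(\cdot\,;\mathcal X_n),\qquad\bar F^n=n^{-1}\mathbb EF^n,\qquad X^n=n^{-1/2}(F^n-\mathbb EF^n).$$

Call $t$ *regular for $F^i$* if $f(Y)t^d\notin\mathcal E(F^i)$ almost surely. Call it *regular* if this holds for every $i$. The variable $f(Y)$ has at most countably many atoms, so by Theorem 3 all but countably many times are regular. Every time is regular if $d\le2$ or if $f$ has no plateau.

From now on $T$ is regular, and partitions consist of regular times.

### 6.1. The Gaussian process

We use the standard local Poisson approximation. Suppose that $l/n\to w>0$, and let $x$ be a Lebesgue point of $f$ with $f(x)>0$. Then $\mathcal X_l-n^{1/d}x$ converges to $\eta_{wf(x)}$ in total variation on bounded sets. The limits at distinct points $x$ are independent. If $\mathcal X^u_l$ is obtained by resampling each point with probability $1-u$, then the two samples converge jointly to a $u$-correlated pair.

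Together with Lemmas 2.2 and 5.2(1), this shows that add-one costs at times $t$ with $wf(x)t^d\notin\mathcal E(F^i)$ converge jointly, in law and with all moments. We call this *local convergence*.

Let $\Delta(\cdot\,;\eta)$ be the right-continuous version of $\lim_RD_0F(\cdot\,;\eta\cap Q_R)$. Given $Y$, let $\eta,\eta^u$ be $u$-correlated with intensity $f(Y)$. Put $\alpha(t)=\mathbb E\Delta(t;\eta)$, and define a finite matrix-valued measure on $(0,T]^2$ by

$$\mu=\int_0^1\mathbb E\big[\mathrm d\Delta(\cdot\,;\eta)\otimes\mathrm d\Delta(\cdot\,;\eta^u)\big]\,\mathrm du-\mathrm d\alpha\otimes\mathrm d\alpha .$$

The next lemma follows the usual route of de-Poissonisation and block approximation [20, 24].

**Lemma 6.1.** *At regular times, the finite-dimensional laws of $X^n$ converge to those of a centred Gaussian process $X$ with $\mathbb E[X_s\otimes X_t]=\mu((0,s]\times(0,t])$. The paths $\bar F^n$ have uniformly bounded variation and converge pointwise to a continuous path $\bar F$. Moreover,*

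$$\lim_{|\pi|\to0}\limsup_n\max_{I\in\pi}\|\bar F^n\|_{1;I}=0 .$$

*Proof.* Put $\mu_n=\mathbb E[\mathrm dX^n\otimes\mathrm dX^n]$. Then

$$\mu_n=\int_0^1\mathbb E\big[\mathrm d(D_YF-D_{Y'}F)(\cdot\,;\mathcal X_{n-1})\otimes\mathrm dD_YF(\cdot\,;\mathcal X^u_{n-1})\big]\,\mathrm du . \tag{6.1}$$

To check this, use the Hoeffding decomposition. Distinguishing coordinate $j$ gives each component indexed by a set $J\ni j$ the weight $\int_0^1u^{|J|-1}\mathrm du=1/|J|$. Now sum over $j$. Local convergence in (6.1) gives convergence of the covariances.

Let $H$ be a linear combination of coordinates of $F$ at regular times. By subtracting a multiple of the number of points, assume that its limiting mean add-one cost is zero. By local convergence, products of two distinct increments $H(\mathcal X_{l+1})-H(\mathcal X_l)$ with $|l-n|\le n^{3/4}$ have uniformly vanishing expectations.

Let $N$ be an independent Poisson variable of mean $n$. On the event $|N-n|\le n^{3/4}$,

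$$\mathbb E\big[(H(\mathcal X_N)-H(\mathcal X_n))^2\mid N\big]\le C|N-n|+o(1)(N-n)^2 .$$

The complementary event has superpolynomially small probability, and both variables have fourth moments $O(n^4)$. So $H(\mathcal X_N)-H(\mathcal X_n)=o(\sqrt n)$ in $L^2$.

Tile $\mathbb R^d$ by cubes $Q$ of side $L$, and put $H_L=\sum_QH(\mathcal X_N\cap Q)$. Let $Q(Y)$ be the cube containing $n^{1/d}Y$. The Poincaré inequality gives

$$n^{-1}\operatorname{Var}\big(H(\mathcal X_N)-H_L\big)\le\mathbb E\big|D_YH(\mathcal X_N)-D_YH(\mathcal X_N\cap Q(Y))\big|^2 .$$

The position of $n^{1/d}Y$ in its cube is asymptotically uniform. By Lemma 5.2(1), the right side tends to zero as $n\to\infty$ and then $L\to\infty$. The terms of $H_L$ are independent, and their fourth moments sum to $O_L(n)$. Lyapunov's theorem and the convergence of covariances give the Gaussian limit.

For the mean path, write $\bar F^n(t)=\int_0^1\mathbb ED_YF(t;\mathcal X_{\lfloor wn\rfloor})\,\mathrm dw$. For each $t$ and almost every $(w,Y)$, the intensity $wf(Y)t^d$ is not exceptional. So $\bar F^n(t)$ converges, and the limit is continuous at $t$. The same holds for the normalised means of the majorants, whose increments dominate the variation of $\bar F^n$. ∎

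### 6.2. Small scales

Call a quantity *negligible* if its $L^1$ norm tends to zero on taking $\limsup_n$ and then letting $|\pi|\to0$. For $t\in\pi$, put $C_t=\sum_{I\subset[0,t]}A_I(X^n)$.

**Lemma 6.2.** *Suppose that every time in $[0,T]$ is regular for $F^i$. Then, for each $i'\ne i$, the quantities*

$$\max_{I\in\pi}\operatorname{osc}_IX^{n,i},\qquad\max_{I\in\pi}\sup_{s,t\in \bar I}|A^{ii'}_{s,t}(X^n)|,\qquad\max_{t\in\pi}|C^{ii'}_t-\mathbb EC^{ii'}_t|$$

*are negligible. If $F^i$ is unexceptional, then $\max_{t\in\pi}|\mathbb EC_t^{ii'}|$ is negligible too.*

*Proof.* Let $h_j$ be the change in $X^n$ caused by resampling $Y_j$. By Lemma 2.2, $|\mathrm dh_j^i|\lesssim n^{-1/2}\nu_j^i$. Here $\nu_j^i$ is the sum of the measures $\mathrm dD_xG^i$ at the old and the new position of that point. Put

$$N_I^i=\frac1n\sum_j\nu_j^i((0,T])\,\nu_j^i(I),\qquad r_I^i=\|N_I^i\|_{L^2}.$$

By local convergence, the values of $\nu_1^i$ and $\nu_2^i$ on the intervals of $\pi$ converge to those of independent copies of a random measure $\nu^i$. Hence $r_I^i\to\rho^i(I)$, where $\rho^i=\mathbb E[\nu^i((0,T])\,\nu^i]$ is a finite measure. The same holds for $i'$.

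Each fixed time is almost surely settled for $F^i$ and is not a distance. So $\rho^i$ has no atoms, and

$$\sum_I(r_I^i)^2\quad\text{and}\quad\sum_Ir_I^ir_I^{i'}\quad\text{are negligible.} \tag{6.2}$$

Theorem 2 on $\bar I$, with $q=4$, gives $\|\operatorname{osc}_IX^{n,i}\|_{L^4}^2\lesssim r_I^i$, and likewise for $i'$. Apply it also to $(\vartheta X^{n,i},\vartheta^{-1}X^{n,i'})$, whose area does not depend on $\vartheta$. Optimising over $\vartheta>0$ gives

$$\mathbb E\sup_{s,t\in \bar I}|A_{s,t}^{ii'}(X^n)|^2\lesssim r_I^ir_I^{i'} .$$

Summing over $I$ and using (6.2) proves the first two claims.

Now regard $C^{ii'}$ as a step path. By (2.1), resampling $Y_j$ changes it by a path whose total variation is at most a constant times

$$\sum_I\Big(\operatorname{osc}_I(X^{n,i})\,\|h_j^{i'}\|_{1;I}+\operatorname{osc}_I(X^{n,i'})\,\|h_j^i\|_{1;I}\Big)+\|h_j\|_1^2 .$$

Theorem 2 with $q=2$, followed by Cauchy–Schwarz, gives

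$$\mathbb E\max_t|C_t^{ii'}-\mathbb EC_t^{ii'}|^2\lesssim\sum_I\mathbb E\Big[(\operatorname{osc}_IX^{n,i})^2N_I^{i'}+(\operatorname{osc}_IX^{n,i'})^2N_I^i\Big]+\frac1n\lesssim\sum_Ir_I^ir_I^{i'}+\frac1n .$$

This proves the third claim.

For the mean, the kernel in (2.1) vanishes on the diagonal. Therefore

$$|\mathbb EC_t^{ii'}|\le|\mu_n^{ii'}|\big\{(\sigma,\tau):0<|\sigma-\tau|\le|\pi|\big\}.$$

In (6.1), bound each cost measure by that of its majorant. The resulting random product measures have total masses bounded in $L^2$. For almost every $(u,Y,Y')$, the two local configurations converge to a $u$-correlated pair in the term with $Y$, and to an independent pair in the term with $Y'$.

Suppose that $F^i$ is unexceptional. By Lemma 5.4, the probability that either product measure charges the set above tends to zero as $n\to\infty$ and then $|\pi|\to0$. Cauchy–Schwarz and bounded convergence finish the proof. ∎

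### 6.3. Signature features

We adjoin time and the mean path, and put $Z^n_t=(t,\bar F^n_t,X^n_t)$ and $Z_t=(t,\bar F_t,X_t)$.

**Theorem 4** (Limit of the signature). *Let $f$ be bounded and $T$ regular. Assume that all but at most one of $F^1,\dots,F^m$ are unexceptional. This holds for any statistics if $d\le2$, and for $F=(\beta_0,\beta_k,\chi)$ for all $d$ and $k$. Then:*

1. *For each $j$, the limit $S_j(Z):=\lim_{|\pi|\to0}S_j(Z^\pi)$, along partitions of regular times, exists in $L^q$ for all $q<\infty$.*
2. *For each $M$, the vector $(S_j(Z^n))_{j\le M}$ converges to $(S_j(Z))_{j\le M}$ in law and with all moments.*

*Proof.* Fix $p\in(2,3)$. By Corollary 3.2, Lemma 6.1 and (2.1), the norms $\mathcal N_p(Z^n)$ and $\mathcal N_p((Z^n)^\pi)$ have uniformly bounded moments.

We claim that the quantity $\epsilon$ of Lemma 4.1 is negligible for $x=Z^n$. Among any two coordinates of $X^n$, one is unexceptional, so Lemma 6.2 controls their area. Now let $y$ be a deterministic coordinate. By (2.1) and Hölder's inequality, the areas involving $y$ contribute at most a multiple of

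$$\sum_I\operatorname{osc}_I(Z^n)\,\|y\|_{1;I}\lesssim\|Z^n\|_p\,\max_I\|y\|_{1;I}^{1/p}.$$

This is negligible by Lemma 6.1, which proves the claim.

Lemma 4.1 and the moment bounds now give, for all $j$ and $q$,

$$\lim_{|\pi|\to0}\limsup_n\big\|S_j(Z^n)-S_j((Z^n)^\pi)\big\|_{L^q}=0. \tag{6.3}$$

Each signature level of a polygon is a polynomial in its vertices. By Lemma 6.1 and the moment bounds, $S_j((Z^n)^\pi)$ converges to $S_j(Z^\pi)$ in law and with all moments, jointly over finitely many $j$ and $\pi$. Applying (6.3) to two partitions shows that $S_j(Z^\pi)$ is Cauchy in $L^q$, which is (1). Applying it once more gives (2). ∎

This describes the uncentred features of [5] to every order in $n^{-1/2}$.

**Corollary 6.3.** *Under the assumptions of Theorem 4,*

$$n^{-j}S_j(F^n)=S_j(\bar F^n)+\sum_{l=1}^jn^{-l/2}\,\Theta^n_{j,l},$$

*where the tensors $\Theta^n_{j,l}$ converge jointly in law and with all moments. The limit of $\Theta^n_{j,1}$ is centred Gaussian.*

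*Proof.* Expand the iterated integrals of $F^n/n=\bar F^n+n^{-1/2}X^n$. Each coefficient is a linear function of $S_j(Z^n)$. For $l=1$, its polygonal approximations are linear in $X$. ∎

### 6.4. The invariance principle

Define deterministic matrix-valued paths

$$\mathfrak a(t)=\frac14\iint_{(0,t]^2}\operatorname{sgn}(\tau-\sigma)\,\mathrm d(\mu-\mu^\top),\qquad\kappa^n_t=\mathbb EA_{0,t}(X^n)-\mathfrak a(t),$$

where $\top$ transposes the matrix values. By (6.1), $\sup_n\|\kappa^n\|_1<\infty$.

**Theorem 5** (Rough invariance principle). *Let $f$ be bounded, and suppose that every time in $[0,T]$ is regular. This holds for any statistics if $d\le2$ or if $f$ has no plateau. Then $X$ has a continuous version, and $A(X^\pi)$ converges uniformly in probability to a limit $A(X)$. The processes can be realised on one probability space so that, for all $p>2$ and $q<\infty$,*

$$\|X^n-X\|_p+\big\|\big(A_{s,t}(X^n)-\kappa^n_{s,t}-A_{s,t}(X)\big)_{s\le t}\big\|_{p/2}\longrightarrow0\quad\text{in }L^q .$$

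*If all but at most one coordinate is unexceptional, then $\kappa^n\to0$ uniformly, and the correction may be omitted.*

*Proof.* The marginals of $|\mu|$ have no atoms, so $\mathfrak a$ is continuous. By Lemma 6.2, $\sup_t|X^n_t-(X^n)^\pi_t|$ is negligible. At points $t$ of $\pi$,

$$A_{0,t}(X^n)-\kappa^n_t-A_{0,t}((X^n)^\pi)=(C_t-\mathbb EC_t)+\big(\mathfrak a(t)-\mathbb EA_{0,t}((X^n)^\pi)\big).$$

The first bracket is negligible, uniformly in $t$. By convergence of the covariances, the second has a limit in $n$ of size at most $|\mu|\{0<|\sigma-\tau|\le|\pi|\}$. This tends to zero with the mesh.

Between points of $\pi$, use $A_{0,t}(x)-A_{0,s}(x)=A_{s,t}(x)+\frac12x_{0,s}\wedge x_{s,t}$. With Lemma 6.2 and Corollary 3.2, this shows that the largest oscillation of $A_{0,\cdot}(X^n)$ on an interval of $\pi$ is negligible. The same then holds for its mean and for the polygonal area. So the uniform distance between

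$$\big(X^n,\;A_{0,\cdot}(X^n)-\kappa^n\big)\qquad\text{and}\qquad\big((X^n)^\pi,\;A_{0,\cdot}((X^n)^\pi)\big)$$

is negligible.

As in Theorem 4, it follows that $(X^\pi,A_{0,\cdot}(X^\pi))$ is Cauchy in probability in the uniform norm. Its limit is continuous, and the corrected lifts of $X^n$ converge to it in law in the Skorokhod space. By Skorokhod's representation theorem, we may assume almost sure uniform convergence.

Fix $p_0\in(2,p)$. Corollary 3.2 bounds all moments of the $p_0$-variation rough path norms of the corrected lifts. Fatou's lemma gives the same bounds for the limit. The inequality $\|H\|_p\le\|H\|_{p_0}^{p_0/p}\sup|H|^{1-p_0/p}$ and its analogue for $p/2$ give the stated convergence.

Under the last hypothesis, $\max_t|\mathbb EC_t|$ is negligible. At points of $\pi$, the correction $\kappa^n_t$ is $\mathbb EC_t$ minus the second bracket above. Hence $\kappa^n\to0$ uniformly, and by interpolation in $p/2$-variation. ∎

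**Remark 6.4.** The limit is genuinely rough. Take $F=\beta_0$, and let $J_t(\eta)$ be the jump of $\Delta(\cdot\,;\eta)$ at $t$. Let $\mathcal G_u$ be generated by $Y$ and the shared points. Conditional independence shows that $\mu$ gives the diagonal the mass

$$\int_0^1\mathbb E\sum_t\mathbb E[J_t(\eta)\mid\mathcal G_u]^2\,\mathrm du .$$

Let $y$ be the shared point nearest to $0$, and suppose that $|y|\le T$. The time $|y|$ is settled, and $J_{|y|}\in\{0,-1\}$. The value is $-1$ whenever $y$ is also the nearest point of $\eta$. So the diagonal mass is positive.

This mass is the limit of $\mathbb E\sum_{I\in\pi}X_I^2$. These sums have bounded second moments, so they do not tend to zero almost surely. By the Gaussian zero–one law, $X$ has almost surely infinite $p$-variation for each $p<2$.

## 7. Conclusion

Monotonicity of cycle ranks, together with Theorem 2, places the fluctuations of Betti paths within rough path theory on both sides of the percolation threshold.

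**Theory.** Theorem 2 uses only independence of the inputs and a bound on the total variation of their influences. It involves no topology.

**Statistics.** For bounded densities and regular $T$, the truncated Betti and Euler signature features have an explicit large-sample law. This holds in all degrees in the plane, and for $(\beta_0,\beta_k,\chi)$ in every dimension.

**What remains open.** We do not know whether $\mathcal E_k$ is empty when $k\ge2$ and $d\ge3$. If it is, Theorems 4 and 5 hold for all bounded densities, all statistics and all $T$, with no area correction.

## References

1. M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.
2. C. Biscio, N. Chenavier, C. Hirsch and A. M. Svane. Testing goodness of fit for point processes via topological data analysis. arXiv:1906.07608.
3. E. Breuillard, P. Friz and M. Huesmann. From random walks to rough paths. *Proc. Amer. Math. Soc.* 137, 2009.
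4. I. Chevyrev and P. Friz. Canonical RDEs and general semimartingales as rough paths. *Ann. Probab.* 47, 2019.
5. I. Chevyrev, V. Nanda and H. Oberhauser. Persistence paths and signature features in topological data analysis. arXiv:1806.00381.
6. P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.
7. C. Giusti and D. Lee. Signatures, Lipschitz-free spaces, and paths of persistence diagrams. arXiv:2108.02727.
8. G. Grimmett. *The Random-Cluster Model*. Springer, 2006.
9. Y. Hiraoka, T. Shirai and K. D. Trinh. Limit theorems for persistence diagrams. *Ann. Appl. Probab.* 28, 2018.
10. P. Ivanisvili, R. van Handel and A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.* 192, 2020.
11. J. Krebs and C. Hirsch. Functional central limit theorems for persistent Betti numbers on cylindrical networks. *Scand. J. Stat.* 49, 2022.
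12. J. Krebs and W. Polonik. On the asymptotic normality of persistent Betti numbers. arXiv:1903.03280.
13. J. Krebs, B. Roycraft and W. Polonik. On approximation theorems for the Euler characteristic with applications to the bootstrap. arXiv:2005.07557.
14. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.
15. N. Linial and Y. Peled. On the phase transition in random simplicial complexes. *Ann. of Math.* 184, 2016.
16. O. Lopusanschi and D. Simon. Area anomaly in the rough path Brownian scaling limit of hidden Markov walks. arXiv:1709.04288.
17. T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoam.* 14, 1998.
18. R. Meester and R. Roy. *Continuum Percolation*. Cambridge University Press, 1996.
19. T. Owada and A. Thomas. Limit theorems for process-level Betti numbers for sparse, critical, and Poisson regimes. arXiv:1809.05758.
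20. M. Penrose and J. Yukich. Central limit theorems for some graphs in computational geometry. *Ann. Appl. Probab.* 11, 2001.
21. G. Pisier and Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. *Lecture Notes in Math.* 1267, 1987.
22. S. Tada. Central limit theorems for persistent Betti numbers. arXiv:2609.06510.
23. A. Thomas and T. Owada. Functional limit theorems for the Euler characteristic process in the critical regime. *Adv. Appl. Probab.* 53, 2021.
24. K. D. Trinh. On central limit theorems in stochastic geometry for add-one cost stabilizing functionals. *Electron. Commun. Probab.* 24, 2019.
25. D. Yogeshwaran, E. Subag and R. Adler. Random geometric complexes in the thermodynamic regime. *Probab. Theory Related Fields* 167, 2017.
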